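# Saving on a Budget: A Simple Posted Price Mechanism for Online Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badanidiyuru, Kleinberg and Singer proved that a budget-constrained buyer with a symmetric submodular utility can be constant-competitive using posted prices, when the sellers' costs are drawn independently from an unknown distribution. We give a short, elementary proof of this theorem. The buyer sets aside an equal share of the budget at each arrival and offers the arriving seller everything saved since the last purchase. Mixed with a rule that hires a single seller, this mechanism is 3-competitive, even for arbitrary costs arriving in random order. The analysis uses only counting and linearity of expectation.

We also show that offering a fraction of the savings gives a 20-competitive posted price mechanism for all nondecreasing submodular utilities. The best previous ratio we know of is 1046.

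## 1. INTRODUCTION

A buyer with budget $B$ meets $n$ agents one at a time, each with a private cost for providing a service. A *posted price* mechanism makes each agent a take-it-or-leave-it offer and learns only whether it was accepted. The mechanism must be *budget feasible* [Singer 2010], meaning that its payments never total more than $B$. It is compared with a buyer who knows all costs in advance and pays each agent exactly her cost.

The difficulty is that the right price may lie anywhere between $B/n$ and $B$. High offers use up the budget, and low offers use up the agents. The main theorem of Badanidiyuru, Kleinberg and Singer [2012] is that a constant competitive ratio is nevertheless possible when the utility is symmetric submodular and the costs are i.i.d. from an unknown distribution. Their mechanism searches a geometric grid of prices using statistical tests. Their proof couples the search to a biased random walk and bounds the time and money lost on excursions away from the right price.

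Charalampopoulos et al. [2025] extended the theorem to all nondecreasing submodular utilities in the *secretary model*, where arbitrary agents arrive in random order. They use a multi-stage search. The simplest earlier proof we know, and the one closest to ours, is the *Repeated Descent* of Charalampopoulos, Fotakis and Tolias [2026], which achieves ratio 1046 in that setting. It doubles its prices over blocks of growing length and resets them once enough value has been collected. Its analysis divides the input into rounds and shows that many rounds are valuable, using Bernstein's inequality for negatively associated variables. Separate mechanisms handle small and medium markets. This leads to the question we consider here:

*How much of this machinery does a constant competitive ratio require?*

### 1.1. Posted Prices from Savings

Our pricing rule is to *save $B/n$ at every arrival and offer all current savings*. We mix it with the rule that offers $B$ until someone accepts.

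**THEOREM.** [INFORMAL:] *For symmetric submodular utilities, this mechanism is 3-competitive in the secretary model, and therefore also for i.i.d. costs from any unknown distribution.*

The reason is that prices are low only at the start and just after a hire. If the rule hires $N$ agents, its price is below $c$ for at most a $c(N+1)/B$ fraction of the time. The $k$ agents of an optimal solution have costs summing to at most $B$, so one expects to miss at most $N+1$ of them. This suggests $k\le 2\mathbb E[N]+1$, which is the inequality we prove.

The proof needs no target price, division into rounds, concentration inequality or large-market assumption, and it invokes no outside result. A variant handles nonsymmetric utilities.

**THEOREM.** [INFORMAL:] *For nondecreasing submodular utilities, there is a 20-competitive posted price mechanism in the secretary model.*

Several ingredients come from earlier work. Repeated Descent already raises and resets prices, charges payments to the agents who have gone by, and bounds the time spent at low prices by the number of resets [Charalampopoulos et al. 2026, Lemmas 3.2, 3.10 and 3.11]. What we add is a linear price rule for which this count can be applied to each optimal agent at her own cost and then summed against the budget.

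The single-agent fallback and prices proportional to marginal values appear in [Badanidiyuru et al. 2012]. Deleting an agent and reinserting her at a random position is a standard device; see [Abdi et al. 2026] for a recent use with adaptive prices. Lemma 3.1 is a form of the textbook argument for greedy interval scheduling.

### 1.2. Organization of the Paper

Section 2 fixes the model. Section 3 contains the whole proof of the main theorem. Section 4, which is not needed for that proof, treats nonsymmetric utilities. Section 5 lists open questions.

## 2. DEFINITIONS

### 2.1. Model

There is a set $\mathcal N$ of $n$ agents, and agent $a$ has a private cost $c_a\ge0$. The buyer knows $n$ and her budget $B>0$, and has a nondecreasing utility $f:2^{\mathcal N}\to\mathbb R_+$. We assume $f(\emptyset)=0$, since a competitive ratio for $f-f(\emptyset)$ also holds for $f$. We write $c(S)=\sum_{a\in S}c_a$, $f(a)=f(\{a\})$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$.

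The utility is *submodular* if $f(a\mid S)\ge f(a\mid T)$ whenever $S\subseteq T$. It is *symmetric submodular* if $f(S)=g(|S|)$ for a nondecreasing concave function $g$. We consider two arrival models.

1. **The secretary model:** The costs are arbitrary and fixed, and the arrival order is uniformly random.
2. **The i.i.d. model:** The utility is symmetric, and the costs are independent draws from one distribution, about which the buyer knows nothing.

### 2.2. Mechanisms

A posted price mechanism offers each arriving agent $a$ a price $p$ that does not depend on anything she reports. If $c_a\le p$, she accepts, is *hired*, and is paid $p$. Otherwise she leaves unpaid. For every outcome of the mechanism's coins, this response is a dominant strategy and gives her nonnegative utility. Such a mechanism is therefore universally truthful and individually rational. We require budget feasibility in every execution.

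Let $S^*$ maximize $f$ subject to $c(S^*)\le B$, and let $OPT=f(S^*)$. A mechanism that hires the set $S$ is *$\alpha$-competitive* if $\mathbb E[f(S)]\ge\mathbb E[OPT]/\alpha$. In the secretary model $OPT$ is a constant.

## 3. A POSTED PRICE MECHANISM FOR UNKNOWN DISTRIBUTIONS

We first analyze the utility $f(S)=|S|$ in the secretary model. Subsection 3.2 then deduces the theorem for all symmetric submodular utilities and for i.i.d. costs. Costs in this section may exceed $B$. We choose the unit of money so that $B=n$.

### 3.1. The Mechanism for $f(S)=|S|$

> **A Savings Mechanism for Symmetric Utilities**
>
> With probability $2/3$, run SAVE:
>
> 1. Set $w=0$.
> 2. At each arrival, increase $w$ by $1$ and offer $w$. If the agent accepts, reset $w$ to $0$.
>
> Otherwise, offer $B$ to each agent until one accepts, and then stop.

In words, SAVE offers the agent in position $t$ the price $t-s$, where $s$ is the position of the previous hire ($s=0$ if there is none). Its payments telescope to the position of the last hire, which is at most $n=B$. The mechanism is thus budget feasible.

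SAVE can be run on a sequence of any length, and our first lemma compares two such runs.

**LEMMA 3.1.** *Inserting an agent anywhere in a sequence does not decrease the number of agents that SAVE hires.*

PROOF. Let $b_1,\dots,b_M$ be the agents hired from the original sequence. Let $t_1<\dots<t_M$ be their positions in the new sequence, and put $t_0=0$. Insertion does not shorten the gaps between these positions, so $b_j$ originally accepted a price of at most $t_j-t_{j-1}$.

In the new run, either someone is hired strictly between positions $t_{j-1}$ and $t_j$, or $b_j$ is offered at least $t_j-t_{j-1}$ and accepts. Each of the $M$ disjoint intervals $(t_{j-1},t_j]$ therefore contains a hire. $\square$

Let $N$ be the number of agents that SAVE hires when all $n$ agents arrive in random order.

**LEMMA 3.2.** *For every agent $a$,*
$$\Pr[\text{SAVE does not hire } a]\le \frac{c_a}{B}\,(\mathbb E[N]+1).$$

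PROOF. Condition on the relative order $\pi$ of the other $n-1$ agents. The position of $a$ is then uniform in $\{1,\dots,n\}$. Let $M$ be the number of agents that SAVE hires from $\pi$ alone. Let $q_t$ be the price offered to $a$ if she is inserted in position $t$, that is, the next price after the first $t-1$ agents of $\pi$.

The sequence $q_1,\dots,q_n$ starts at $1$ and restarts at $1$ after each of the $M$ hires, so it consists of $M+1$ runs of the form $1,2,3,\dots$. Each run has at most $c_a$ terms smaller than $c_a$. Hence
$$\Pr[\text{SAVE does not hire } a\mid\pi]\le \frac{c_a(M+1)}{n}.$$
By Lemma 3.1, $M\le N$ wherever $a$ is inserted. Taking expectations and recalling that $n=B$ proves the lemma. $\square$

**THEOREM 3.3.** *Let $k$ be the largest size of a set of total cost at most $B$. In the secretary model, the set $S$ hired by the mechanism satisfies $\mathbb E[|S|]\ge k/3$.*

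PROOF. Assume $k\ge1$, as otherwise there is nothing to prove. Fix $k$ agents of total cost at most $B$. SAVE misses at least $k-N$ of them, so summing Lemma 3.2 over these agents gives
$$k-\mathbb E[N]\le\mathbb E[N]+1. \tag{1}$$
The other branch of the mechanism hires exactly one agent. Therefore
$$\mathbb E[|S|]=\frac{2\,\mathbb E[N]+1}{3}\ge\frac k3. \qquad\square$$

### 3.2. Extension to Symmetric Submodular Utilities

We can now prove the main theorem.

**THEOREM 3.4.** *The savings mechanism is a universally truthful, budget feasible posted price mechanism. It is 3-competitive for every symmetric submodular utility, in both the secretary model and the i.i.d. model.*

PROOF. Only the ratio remains to be shown. In the secretary model $OPT=g(k)$, and we may assume $k\ge1$. The hired agents are paid at least their costs and at most $B$ in total, so $|S|\le k$ always. Concavity and $g(0)=0$ then give $g(|S|)\ge (|S|/k)\,g(k)$. By Theorem 3.3, $\mathbb E[f(S)]\ge OPT/3$.

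An i.i.d. sequence keeps its distribution when it is shuffled uniformly at random. We may therefore draw the costs, apply the bound just proved to their random order, and average over the draw. $\square$

*Remark.* Theorem 3.6 of [Badanidiyuru et al. 2012] also gives a guarantee in probability: $\Omega(B/p)$ agents are hired with probability at least $1/2$. There $p$ is a particular price satisfying $p\le B/300000$ and $n\Pr[c\le p]>B/p$, where $c$ is a draw from the cost distribution. Our mechanism has this property too.

Indeed, let $p>0$ be any price with $n\Pr[c\le p]\ge B/p$, which in our units means $\Pr[c\le p]\ge1/p$. Run SAVE on an infinite i.i.d. sequence. While waiting for any one hire, it makes fewer than $p$ offers below $p$, and each further offer is accepted with conditional probability at least $1/p$. The expected wait is thus at most $2p$, so the first $\lfloor n/(8p)\rfloor$ hires take at most $n/4$ arrivals in expectation. By Markov's inequality, the mechanism hires at least $\lfloor B/(8p)\rfloor$ agents with probability at least $\frac23\cdot\frac34=\frac12$.

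## 4. A 20-COMPETITIVE POSTED PRICE MECHANISM FOR SUBMODULAR MARKETS

We now let $f$ be any nondecreasing submodular function, accessed by value queries on agents who have already arrived. In this section only, we assume $c_a\le B$ for every agent. The same assumption is implicit in Sections 4 and 5 of [Badanidiyuru et al. 2012], where a single selected agent is hired at price $B$.

**THEOREM 4.1.** *In the secretary model with costs at most $B$, there is a universally truthful, budget feasible posted price mechanism that is 20-competitive for every nondecreasing submodular utility.*

We may assume $n=3m$, because the mechanism can insert up to two dummy agents, with zero cost and zero marginal value, at uniformly random positions. Let $\mathcal N_1,\mathcal N_2,\mathcal N_3$ be the three consecutive groups of $m$ arrivals. Choose the unit of money so that $B=m$. To *skip* an agent means to offer her $0$ and ignore the answer; a free service can only increase the buyer's utility.

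> **A Savings Mechanism for Submodular Utilities**
>
> With probability $9/20$, run ALG1:
>
> 1. Skip $\mathcal N_1$. Set $V=\max_{a\in\mathcal N_1}f(a)$, $w=0$ and $S=\emptyset$.
> 2. For each arriving $a\in\mathcal N_2$:
>    - Increase $w$ by $1$. Skip $a$ unless $0<f(a)\le V$.
>    - If $a$ is not skipped, offer $p=w\,f(a\mid S)/V$. If she accepts, add her to $S$ and decrease $w$ by $p$.
> 3. Skip $\mathcal N_3$.
>
> Otherwise, run ALG2: apply Dynkin's rule to the values $f(a)$, breaking ties by independent random labels, and offer $B$ to the selected agent.

ALG1 deposits $m=B$ in total and never offers more than its balance $w$, so the mechanism is budget feasible.

Dynkin's rule [Dynkin 1963] selects online, with probability at least $1/e$, the largest of $n$ distinct values presented in uniformly random order. Hence ALG2 obtains expected value at least $v^*/e$, where $v^*=\max_{a\in\mathcal N}f(a)$.

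It remains to analyze ALG1. From now on $S$ is its final set, and $w_t$ is its balance just after the $t$-th deposit. As before, the balance cannot often be low unless much has been bought.

**LEMMA 4.2.** *If $V>0$, then for every $\theta\ge0$, at most $\theta\,(1+f(S)/V)$ of the balances $w_1,\dots,w_m$ are below $\theta$.*

PROOF. The quantity $\min\{w,\theta\}$ starts at $0$ and never exceeds $\theta$. A deposit with $w_t<\theta$ raises it by $1$, and no deposit lowers it. A hire of marginal value $v$ multiplies $w$ by $1-v/V$, and so lowers $\min\{w,\theta\}$ by at most $\theta v/V$. The marginal values of the hires sum to $f(S)$. $\square$

We use $\mathcal N_3$ as a held-out sample and ask what its agents would have done in $\mathcal N_2$. Define
$$R=\{a\in S^*\cap\mathcal N_3: f(a)\le V\}.$$

**LEMMA 4.3.** $\mathbb E[f(R)]\ge OPT/3-v^*$.

PROOF. Fix an order of $S^*$, and give each member a weight equal to her marginal value over her predecessors. The weights sum to $OPT$. By submodularity, $f(S^*\cap\mathcal N_3)$ is at least the total weight in $\mathcal N_3$, whose expectation is $OPT/3$.

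The agent in a given position of $\mathcal N_3$ has value above $V$ only if she beats all $m$ agents of $\mathcal N_1$. By symmetry this has probability at most $1/(m+1)$. So in expectation fewer than one agent is removed from $S^*\cap\mathcal N_3$ to form $R$, and each removal loses at most $v^*$. $\square$

**LEMMA 4.4.** $3\,\mathbb E[f(S)]\ge\mathbb E[f(R)]-v^*/3$.

PROOF. For an agent $a$ outside the first $m+t-1$ arrivals, let $G_t(a)\ge0$ be the value that ALG1 would gain from $a$ if she arrived next. Given those arrivals, the next agent has the same distribution as the agent in any fixed position of $\mathcal N_3$. Averaging over these positions and summing over $t$ gives
$$\mathbb E[f(S)]=\mathbb E\Big[\frac1m\sum_{a\in\mathcal N_3}\sum_{t=1}^mG_t(a)\Big]. \tag{2}$$

Now fix the entire arrival order and an agent $a\in R$. We claim that
$$\sum_{t=1}^mG_t(a)\ge m\,f(a\mid S)-c_a\,(V+f(S)). \tag{3}$$
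This is trivial if $f(a\mid S)=0$. Otherwise $0<f(a)\le V$, and we set $\theta=c_aV/f(a\mid S)$. By submodularity, the marginal value of $a$ at every step is at least $f(a\mid S)$. Whenever $w_t\ge\theta$ she would therefore be offered at least $c_a$, and so $G_t(a)\ge f(a\mid S)$. By Lemma 4.2 there are at least $m-\theta(1+f(S)/V)$ such steps, which proves (3).

Monotonicity and submodularity give $\sum_{a\in R}f(a\mid S)\ge f(R)-f(S)$. Also $c(R)\le m$ and $V\le v^*$. Summing (3) over $R$ and substituting into (2), we obtain
$$\mathbb E[f(S)]\ge\mathbb E[f(R)]-2\,\mathbb E[f(S)]-v^*\,\frac{\mathbb E[c(R)]}{m}.$$
Finally, $\mathbb E[c(R)]\le c(S^*)/3\le m/3$. $\square$

Lemmas 4.3 and 4.4 give $9\,\mathbb E[f(S)]+4v^*\ge OPT$. Since $11/e>4$, the expected value of the mechanism is at least
$$\frac9{20}\,\mathbb E[f(S)]+\frac{11}{20}\cdot\frac{v^*}{e}\ge\frac{OPT}{20}.$$
This proves Theorem 4.1. A bidding mechanism can simulate posted prices, so both guarantees of [Badanidiyuru et al. 2012] for nonsymmetric utilities (their Theorems 4.1 and 5.1) follow as well.

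## 5. DISCUSSION AND OPEN QUESTIONS

A buyer who releases her budget at a constant rate and offers what she has saved is constant-competitive without ever estimating the right price. By (1) and concavity, the deterministic rule SAVE alone obtains expected value at least $\frac{k-1}{2k}\,OPT$ for symmetric submodular utilities, so its guarantee tends to a ratio of $2$ as $k$ grows.

The ratio $3$ is tight for the mechanism of Section 3. If one agent costs $B$ and all others cost more, the mechanism hires her with probability $\frac13+\frac2{3n}$. We do not know the best ratio achievable by posted prices for either class of utilities considered here. It would also be interesting to see whether savings simplify the mechanism of Charalampopoulos et al. [2026] for nonmonotone submodular utilities.

## References

- ABDI, H., BANIHASHEM, K., HAJIAGHAYI, M., KINTALI, S., AND MITTAL, D. 2026. Optimal submodular secretary and beyond. arXiv:2611.17292.
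- BADANIDIYURU, A., KLEINBERG, R., AND SINGER, Y. 2012. Learning on a budget: Posted price mechanisms for online procurement. In *EC*.
- CHARALAMPOPOULOS, A., FOTAKIS, D., PATSILINAKOS, P., AND TOLIAS, T. 2025. A competitive posted-price mechanism for online budget-feasible auctions. In *EC*. arXiv:2502.18265.
- CHARALAMPOPOULOS, A., FOTAKIS, D., AND TOLIAS, T. 2026. Repeated Descent: A framework for online budget-feasible auctions. arXiv:2606.01142.
- DYNKIN, E. B. 1963. The optimum choice of the instant for stopping a Markov process. *Soviet Math. Dokl.* 4.
- SINGER, Y. 2010. Budget feasible mechanisms. In *FOCS*. 765–774.
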